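# A Sharp Dimension-Free Fraction for the Consistency of Single Linkage

Claude

*Autonomous unpublished manuscript*

Let a continuous density on $R^r$, $r\ge2$, vanishing at infinity, have two disjoint high-density clusters on which it is at least $t>1$ times its height at the saddle between them. It is shown that, as the sample grows, Euclidean single linkage produces disjoint clusters holding at least a fraction $\psi(t)-\epsilon$ of the sample points in each of the two, where $\psi(t)$ is the positive root of $\psi=1-e^{-t\psi}$. No larger function of $t$ is valid in all dimensions; earlier results combine to give $1-1/t$. The proof rests on a new inequality for continuum percolation: at $t$ times the critical intensity, the percolation probability is at least $\psi(t)$, which is the relative size of the giant component of an Erdős–Rényi graph of mean degree $t$. The guarantee extends to discontinuous densities with compact level sets and regular clusters and, with a reduced value of $t$, to distances comparable to Euclidean distance.

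KEY WORDS: Single linkage; Fractional consistency; Continuum percolation; Mean-field bound.

## 1. SINGLE LINKAGE AND HIGH-DENSITY CLUSTERS

Link two of $n$ points in $R^r$ whenever their distance $d(x,y)$ is at most $\ell$. The components of the resulting graph are the *single-linkage clusters at level* $\ell$. Any two such clusters, whatever their levels, are nested or disjoint. When the points are sampled from a density $f$, the natural targets are the *high-density clusters*, the components of the sets $\{f\ge c\}$.

Hartigan (1981, Theorem 2) showed that for $r\ge2$ single linkage cannot collect all the sample points of one high-density cluster before merging it with another to which it is joined through positive density. He proved instead that it is *fractionally consistent*: if the ratio $t$ of the density in the clusters to the density at the saddle is large enough, two disjoint single-linkage clusters capture a positive fraction of each. Neither the required ratio nor the fraction was specified. Penrose (1995) settled the first question by showing that any $t>1$ suffices. Chaudhuri and Dasgupta (2010), Chaudhuri et al. (2014), and Eldridge, Belkin, and Wang (2015) obtained full consistency, but for modified algorithms.

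This paper concerns the second question, the size of the fraction. Penrose (1995; 2003, Ch. 11) describes the big clusters through the percolation probability $\theta(\lambda)$ of a Poisson process of intensity $\lambda$, and the relevant quantity is $\theta(t\lambda_c)$, where $\lambda_c$ is the critical intensity. Neither $\theta$ nor $\lambda_c$ is known in any dimension $r\ge2$. The best explicit estimate of which I am aware is the mean-field bound
$$\theta(t\lambda_c)\ge 1-1/t. \tag{1.1}$$
Bounds of this kind go back, on lattices, to Chayes and Chayes (1987), Aizenman and Barsky (1987), and Duminil-Copin and Tassion (2016). Continuum versions are due to Ziesche (2018) and to Küpper and Penrose (2024, Theorem 3.1), who state (1.1) in this form.

Theorem 1 replaces (1.1) by
$$\theta(t\lambda_c)\ge\psi(t),\qquad \psi(t)=1-e^{-t\psi(t)}. \tag{1.2}$$
Near $t=1$ this doubles the bound. For large $t$ it lowers the possible loss from $1/t$ to about $e^{-t}$. Comparison with a branching process is the classical way to bound $\theta$ from above. By (1.2), it also bounds $\theta$ from below once intensity is measured from its critical value. Theorem 2 deduces that, for Euclidean distance and continuous densities vanishing at infinity, $\psi(t)$ is exactly the fraction that single linkage can guarantee in all dimensions at once.

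The proof of (1.2) searches the cluster of a point and uses Harris's inequality to limit the effect of each point found. That estimate is taken from Vanneuville (2023), whose method Higgs (2025) carried to the continuum; Dewan and Muirhead (2023) use related entropy comparisons. Vanneuville's stochastic domination leads to (1.1). The new step is to follow instead a fractional power of the conditional probability that the cluster is finite. This power is a submartingale at a lower intensity, and the comparison loses nothing for a branching process.

## 2. CONNECTIVITY OF POISSON SAMPLES

The dimension $r\ge2$ is fixed, diameters are Euclidean, and $\omega$ is the volume of the unit ball. Let $H_\lambda$ be a Poisson process of intensity $\lambda$ on $R^r$, with points linked when they are at most 1 apart. Let $\theta(\lambda)$ be the probability that a point added at the origin lies in an infinite component. Put $\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}$ and $\rho_r=\omega\lambda_c$.

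Besides Harris's inequality and Mecke's formula (Last and Penrose 2017), the following published results are used. The positive constants $C,\gamma$ may change from line to line.

- **(P1)** $0<\lambda_c<\infty$, and for $\lambda>\lambda_c$ there is almost surely exactly one infinite component (Meester and Roy 1996, Ch. 3).
- **(P2)** For $\lambda<\lambda_c$, the component of the origin reaches distance $u$ with probability at most $Ce^{-\gamma u}$ (Penrose 2003, Ch. 10).
- **(P3)** Let $\lambda>\lambda_c$ and $\delta>0$. For large $m$, with probability at least $1-e^{-\gamma m}$, the points of $H_\lambda$ in a cube of side $m$ have a component that comes within 1 of every face, and their other components have diameter at most $\delta m$ (Penrose and Pisztora 1996; Penrose 2003, Proposition 10.13).
- **(P4)** $\rho_r\to1$ as $r\to\infty$ (Penrose 1996).

Let $\psi(t)$ be the root in $(0,1)$ of $\psi=1-e^{-t\psi}$ for $t>1$, and let $\psi(t)=0$ for $t\le1$. This function is continuous and increases to 1. On $t>1$ its inverse is
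$$T(y)=-\log(1-y)/y,\qquad 0<y<1 .$$

**Lemma 1.** Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on a Borel set $Q$ of finite volume. Let $0<y<1$, and let $F$ be a measurable function of finite subsets of $Q$, with values in $[0,1]$, such that for all $\eta$ and $x$
$$(1-y)F(\eta)\le F(\eta\cup\{x\})\le F(\eta). \tag{2.1}$$
For $0<\alpha<1$ put
$$y_\alpha=1-(1-y)^\alpha,\qquad \mu=\lambda\alpha y/y_\alpha . \tag{2.2}$$
Then $E[F(\Pi_\mu)^\alpha]\ge[EF(\Pi_\lambda)]^\alpha$.

*Proof.* If $F(\emptyset)=0$ then $F$ vanishes, so assume $F>0$. For $0\le u\le1$ define
$$G_u(\eta)=EF(\eta\cup\Pi_{(1-u)\lambda}),\qquad \Phi(u)=E[G_u(\Pi_{u\mu})^\alpha].$$
The claim is that $\Phi(1)\ge\Phi(0)$. Since $G_u$ inherits (2.1), we may write $G_u(\eta\cup\{x\})=(1-q)G_u(\eta)$, where $q=q(u,\eta,x)\in[0,y]$.

For bounded $G$, differentiating the Poisson series gives
$$\frac{d}{d\lambda}EG(\Pi_\lambda)=E\int_Q[G(\Pi_\lambda\cup\{x\})-G(\Pi_\lambda)]\,dx .$$
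Hence $\partial_uG_u^\alpha=\lambda\alpha\,G_u^\alpha\int_Qq\,dx$, which is bounded and continuous in $u$. A second application of the formula gives
$$\Phi'(u)=E\Big[G_u^\alpha\int_Q\big\{\lambda\alpha q-\mu\,[1-(1-q)^\alpha]\big\}\,dx\Big],$$
with $G_u$ and $q$ evaluated at $\eta=\Pi_{u\mu}$. The function $1-(1-q)^\alpha$ is convex and vanishes at zero, so it is at most $qy_\alpha/y$ on $[0,y]$. By (2.2) the integrand is nonnegative. ∎

*Note.* Interpolations of this type are familiar from hypercontractivity and logarithmic Sobolev inequalities; see Wu (2000) for Poisson processes.

For a Borel set $W$ and a finite set $Y$, let $N(Y)$ be the union of the closed unit balls about the points of $Y$. Let $Z_\lambda(W,Y)$ be the probability that no infinite component of $H_\lambda\setminus W$ meets $N(Y)$. Then $Z_\lambda(\emptyset,\{0\})=1-\theta(\lambda)$, $Z_\lambda(W,\emptyset)=1$, and $Z_\lambda$ is nonincreasing in $\lambda$.

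**Lemma 2.** For every $x$,
$$(1-\theta(\lambda))Z_\lambda(W,Y)\le Z_\lambda(W,Y\cup\{x\})\le Z_\lambda(W,Y). \tag{2.3}$$
If $Q=N(Y)\setminus W$, then
$$Z_\lambda(W,Y)=EZ_\lambda(W\cup Q,\,H_\lambda\cap Q). \tag{2.4}$$

*Proof.* The event defining $Z_\lambda(W,Y\cup\{x\})$ is the intersection of the decreasing events defining $Z_\lambda(W,Y)$ and $Z_\lambda(W,\{x\})$. The second has probability at least $Z_\lambda(\emptyset,\{x\})=1-\theta(\lambda)$. Harris's inequality gives (2.3).

Let $Y'=H_\lambda\cap Q$. An infinite component of $H_\lambda\setminus W$ meets $N(Y)$ exactly when it contains a point of $Y'$. Deleting finitely many vertices from an infinite, connected, locally finite graph leaves an infinite component adjacent to them. So such a component exists exactly when some infinite component of $H_\lambda\setminus(W\cup Q)$ meets $N(Y')$. This last process is independent of $Y'$, and (2.4) follows. ∎

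**Theorem 1.** In every dimension $r\ge2$:

I. $\psi(\lambda/\lambda_c)\le\theta(\lambda)\le\psi(\omega\lambda)$ for all $\lambda>0$.

II. $T(\theta(\lambda))/\lambda$ is nondecreasing for $\lambda>\lambda_c$.

*Proof.* If $\theta(\lambda)=0$, then $\lambda\le\lambda_c$ and I is trivial. Fix $\lambda$ with $y=\theta(\lambda)>0$. The origin may be isolated, so $y<1$. Take $0<\alpha<1$ and define $y_\alpha,\mu$ by (2.2). Then $y_\alpha<y$ and
$$T(y_\alpha)=\mu T(y)/\lambda . \tag{2.5}$$
Thus $\lambda/T(y)<\mu<\lambda$. The endpoints are approached as $\alpha\to0$ and $\alpha\to1$, so every $\mu$ in this interval arises.

Search the component of the origin in $H_\mu$ by generations. Begin with $W_0=\emptyset$, $Y_0=\{0\}$, and set
$$W_{k+1}=W_k\cup N(Y_k),\qquad Y_{k+1}=H_\mu\cap(W_{k+1}\setminus W_k).$$
Given the first $k$ steps, $H_\mu\setminus W_k$ is a Poisson process of intensity $\mu$ off $W_k$. Apply Lemma 1 with $Q=W_{k+1}\setminus W_k$ and $F=Z_\lambda(W_{k+1},\cdot)$. Condition (2.1) is (2.3), and $EF(\Pi_\lambda)=Z_\lambda(W_k,Y_k)$ by (2.4). It follows that $Z_\lambda(W_k,Y_k)^\alpha$ is a submartingale for the search in $H_\mu$. Since $\mu<\lambda$,
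$$(1-y)^\alpha\le E[Z_\lambda(W_k,Y_k)^\alpha]\le E[Z_\mu(W_k,Y_k)^\alpha].$$

By the deletion argument of Lemma 2, $Z_\mu(W_k,Y_k)$ is the conditional probability, given $k$ steps, that the component of the origin is finite. The whole search determines that event. By Lévy's zero–one law, $Z_\mu(W_k,Y_k)$ therefore converges almost surely to its indicator. Letting $k\to\infty$ gives $(1-y)^\alpha\le1-\theta(\mu)$, that is,
$$\theta(\mu)\le y_\alpha. \tag{2.6}$$

As $\alpha\to0$ we have $y_\alpha\to0$, while $\mu>\lambda/T(y)$. Since $\theta$ is monotone, $\theta(\lambda/T(y))=0$. Hence $\lambda_c\ge\lambda/T(y)$, which is the lower bound in I. Every $\mu\in(\lambda_c,\lambda)$ is now of the form (2.2), and (2.5) and (2.6) give $T(\theta(\mu))/\mu\le T(y)/\lambda$. This proves II.

The upper bound in I is the classical branching bound. By (2.4) and (2.3), $1-y\ge E(1-y)^J=e^{-\omega\lambda y}$, where $J$ is the number of points of $H_\lambda$ in the unit ball. Thus $T(y)\le\omega\lambda$. ∎

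The next three lemmas transfer Theorem 1 to a sample of size $n$ from a density $f$, with empirical distribution $P_n$. The distance $d$ is measurable and symmetric, and for constants $0<a\le b$ it satisfies
$$a|x-y|\le d(x,y)\le b|x-y|. \tag{2.7}$$
"With high probability" means with probability tending to one. For continuous $f$ and Euclidean $d$, results of this kind are due to Penrose (1995, 2003). The proofs below cover discontinuous $f$, general $d$, and a range of levels at once. They use blocks as in Penrose and Pisztora (1996) and sprinkling in the spirit of Grimmett and Marstrand (1990).

**Lemma 3.** Suppose $f\ge v$ on a connected open set $U$, and let $K\subset U$ be a compact set containing a ball. Fix $\lambda>\lambda_c/v$ and $R\ge1$, and put $h=(\lambda/n)^{1/r}$. Among the clusters at level $bh$ that meet $K$, let $\Gamma_n$ have the greatest diameter. With high probability:

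I. $\Gamma_n$ comes within $\sqrt h$ of every point of $K$, so its diameter is bounded away from zero.

II. Every cluster at a level in $[bh,Rbh]$ that meets $K$ and has diameter at least $\sqrt h$ contains $\Gamma_n$.

*Proof.* A Poisson sample of mean size $n$ has exactly $n$ points with probability of order $n^{-1/2}$. It therefore suffices to treat such a sample, with failure probability smaller than every power of $1/n$.

Magnify space by $L=1/h$. Points at most 1 apart are now linked at all the levels considered, and no link is longer than $Rb/a$. Choose $\lambda_0\in(\lambda_c,\lambda v)$. The sample is the union of three independent Poisson processes: $H$ of intensity $\lambda_0$ on $LU$, $S$ of intensity $\lambda v-\lambda_0$ on $LU$, and a remainder. Fix a bounded connected open set $V\supset K$ whose closure lies in $U$.

*Step 1: a connected skeleton.* Tile space with cubical *blocks* of side $m=(\log\log L)^2$. Call a block *good* if the points of $H$ in it have a component of diameter at least $m/2$, and those in the concentric cube of side $3m$ have only one such component. Components here use unit links. By (P3), a block well inside $LU$ is bad with probability at most $e^{-\gamma m}$. The large components of two good blocks that share a face are joined.

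Let $D$ be the least odd integer exceeding $(\log L)^2$. A *frame* is a closed cube made of $D^r$ blocks that meets $LV$. There are $O(L^r)$ frames, all well inside $LU$ for large $L$.

A frame with at least $D/4$ bad blocks contains $j=\lceil D/(4\cdot3^r)\rceil$ bad blocks whose indices agree modulo 3. Such blocks are independent, so this has probability at most $(D^re^{-\gamma m})^j\le e^{-j}$ for large $L$. Since $j$ has order $(\log L)^2$, we may assume that every frame has fewer than $D/4$ bad blocks.

A *layer* of a frame consists of its $D^{r-1}$ blocks with one index fixed. It is *clean* if they are all good, and a block in a clean layer of some frame is *anchored*. In each direction, more than three quarters of a frame's layers are clean. Layers in different directions intersect, so the clean layers of a frame form a face-connected set.

If two frames differ by a shift of one block, they have overlapping clean layers in any direction other than that of the shift. As $V$ is connected, any two frames are related by a sequence of such shifts. Thus the large components of all anchored blocks belong to one component $\Gamma$ of $H$. Every anchored block contains a point of $\Gamma$, and every point of $LV$ is within $\sqrt r\,Dm<\sqrt L$ of $\Gamma$.

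*Step 2: a long cluster visits many anchored blocks.* A cluster as in II contains a chain from a point of $LK$ to distance $\sqrt L/2$. For large $L$ the chain stays in $LV$ and has steps shorter than $m$.

Choosing points of the chain at suitably spaced distances from its start, we find at least $L^{1/3}$ disjoint frames such that the chain runs from the central block of each to its outside. In leaving a frame, the chain visits $(D+1)/2$ parallel layers of that frame, and one of them is clean. The cluster therefore visits at least $L^{1/3}$ anchored blocks.

*Step 3: sprinkling.* Condition on $H$ and the remainder. Divide each anchored block into equal cubical cells of side between $1/(4\sqrt r)$ and $1/(2\sqrt r)$. Call the block *full* if $S$ meets every cell. This has probability $p\ge e^{-Cm^r}\ge L^{-1/12}$. Every sample point in a full anchored block is joined to $\Gamma$ by unit links.

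Generate $S$ in each anchored block as follows. First draw a configuration conditioned not to be full. Then toss an independent coin with probability $p$ of heads. On heads, fill each empty cell with an independent Poisson sample conditioned to be nonempty. This gives $S$ its correct law. Let $X'$ be the whole sample before the filling. It is independent of the coins, and it differs from the final sample only in blocks showing heads.

For $x\in X'$, let $\ell(x)$ be the least level in $[bh,Rbh]$, if any, at which the $X'$-cluster of $x$ visits at least $L^{1/3}$ anchored blocks. All these blocks show tails with conditional probability at most $(1-p)^{L^{1/3}}\le\exp(-L^{1/4})$. The expected size of $X'$ is at most $n$, so we may assume that this happens for no $x$.

Suppose that a cluster as in II, at level $\ell$, does not contain $\Gamma$. It then has no point in a block showing heads, so it is a cluster of $X'$. By Step 2, $\ell(x)\le\ell$ for any of its points $x$. It therefore contains the $X'$-cluster of $x$ at level $\ell(x)$, which visits a block showing heads. This is a contradiction.

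Thus every cluster as in II contains $\Gamma$. Since $K$ contains a ball, the cluster at level $bh$ containing $\Gamma$ is itself such a cluster, and so it is $\Gamma_n$. Both assertions follow. ∎

**Lemma 4.** In the setting of Lemma 3, for each Borel set $E\subset K$,
$$P_n(E\cap\Gamma_n)\ge\int_E\psi(\lambda f/\lambda_c)\,f\,dx-o_P(1).$$
If $d$ is Euclidean and $a=b=1$, then also
$$P_n(E\cap\Gamma_n)\le\int_E\psi(\omega\lambda f)\,f\,dx+o_P(1).$$

*Proof.* Take a Poisson sample of mean size $\beta n$, where $\beta\lambda v>\lambda_c$. Call a point *long* if a chain in this sample, with Euclidean steps at most $h$, leads from it to distance at least $\sqrt h$. Let $M_n$ count the long points in $E$. We show first that
$$M_n/n\to\beta\int_E\theta(\beta\lambda f)\,f\,dx\quad\text{in probability.} \tag{2.8}$$

Let $\pi_n(x)$ be the probability that a point added at $x$ is long, and let $x\in U$ be a Lebesgue point of $f$. Magnify by $L=1/h$ about $x$. On the magnified $U$, the sample is the union of a homogeneous process $H$ of intensity $\beta\lambda v$, which we extend to all space, and an independent process $H'$. Let $H''$ be homogeneous of intensity $\beta\lambda(f(x)-v)$ and independent of $H$. On any fixed ball, $H'$ and $H''$ can be coupled to agree with high probability. Taking larger and larger balls gives $\limsup\pi_n(x)\le\theta(\beta\lambda f(x))$.

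For the reverse inequality, (P1) shows that the infinite component of $H\cup H''$ contains that of $H$. So with probability $\theta(\beta\lambda f(x))$, a finite chain joins the origin to the infinite component of $H$. Apart from an event of arbitrarily small probability, this chain lies in a fixed ball and is present in the sample. Continuing it in $H$, we reach distance $\sqrt L$ inside the magnified $U$. Hence $\pi_n(x)\to\theta(\beta\lambda f(x))$.

Mecke's formula and dominated convergence now show that $EM_n/n$ has the limit in (2.8). For points more than $2(\sqrt h+h)$ apart, being long depends on disjoint regions. Mecke's formula for pairs then gives $\operatorname{var}M_n=o(n^2)$, proving (2.8).

For $\beta<1$, the Poisson sample may be taken, with high probability, to lie inside the sample of size $n$. Its long points in $E$ then belong to $\Gamma_n$, by Lemma 3, II. Apply Theorem 1 to (2.8) and let $\beta\uparrow1$ to obtain the first bound.

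For $\beta>1$ the inclusion is reversed. If $d$ is Euclidean, every point of $\Gamma_n$ is then long, by Lemma 3, I. Theorem 1 and $\beta\downarrow1$ give the second bound. ∎

**Lemma 5.** Let $\lambda c'<\lambda_c$ and $\delta>0$. With high probability, no chain of sample points in $\{f<c'\}$, with Euclidean steps at most $h=(\lambda/n)^{1/r}$, has ends $\delta$ or more apart.

*Proof.* After magnification by $1/h$, the part of a Poisson sample of mean size $n$ that lies in $\{f<c'\}$ can be embedded in $H_{\lambda c'}$. By Mecke's formula and (P2), such a chain exists with probability at most $nCe^{-\gamma\delta/h}$. Conditioning on sample size $n$ multiplies this by $O(\sqrt n)$. ∎

## 3. THE FRACTION RECOVERED BY SINGLE LINKAGE

Assume that $\{f\ge c\}$ is compact for every $c>0$, and consider the components of these sets. Following Hartigan (1981), write $v(A)=\inf_Af$ for a high-density cluster $A$. Let $s(A,B)$ be the supremum of the $c>0$ for which $A$ and $B$ lie in one component of $\{f\ge c\}$, or zero if there is no such $c$.

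Disjoint clusters always satisfy $s(A,B)<\min\{v(A),v(B)\}$, because a decreasing intersection of compact connected sets is connected.

If $f$ is continuous, call every cluster *regular*. Otherwise call $A$ regular if its interior is connected and dense in $A$ and its boundary has zero volume.

**Theorem 2.** Let $r\ge2$, let $f$ have compact level sets, and let $d$ satisfy (2.7). Let $A$ and $B$ be disjoint regular high-density clusters. Put $s=s(A,B)$, $v=\min\{v(A),v(B)\}$, and $\kappa=(a/b)^r$.

I. If $s<c<\kappa v$, there are single-linkage clusters $A_n$, $B_n$ at level $a(\lambda_c/(nc))^{1/r}$ with the following properties, and with the corresponding properties for $B$.

- (i) For some $\delta>0$, with high probability, $A_n$ and $B_n$ are at least $\delta$ apart.
- (ii) The greatest distance from a point of $A$ to $A_n$ tends to zero in probability. So does the greatest diameter of the other clusters at this level that meet a fixed compact subset of the interior of $A$ (or that meet $A$, if $f$ is continuous).
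- (iii) $P_n(A\cap A_n)\ge\int_A\psi(\kappa f/c)\,f\,dx-o_P(1)$.

In particular, let $d$ be Euclidean, let $v\ge ts$ with $t>1$, and let $A$ and $B$ have positive probability. For every $\epsilon>0$, with high probability, disjoint clusters capture at least a fraction $\psi(t)-\epsilon$ of the sample points in $A$ and in $B$, respectively.

II. Let $d$ be Euclidean, $f$ continuous, $s>0$, and $\epsilon>0$. With high probability, every pair of disjoint single-linkage clusters $C$, $C'$, at any levels, with $P_n(A\cap C)\ge\epsilon$ and $P_n(B\cap C')\ge\epsilon$ satisfies
$$P_n(A\cap C)\le\int_A\psi(\rho_rf/s)\,f\,dx+\epsilon,$$
and likewise for $B$ and $C'$.

III. For Euclidean distance, $\psi$ is the best function valid in all dimensions. Given $t>1$ and $\epsilon>0$, in every sufficiently high dimension there is a continuous, compactly supported density having clusters $A$, $B$ of positive probability, with $v=ts$, for which the following holds. With high probability, no two disjoint single-linkage clusters capture more than a fraction $\psi(t)+\epsilon$ of the sample points in $A$ and in $B$, respectively.

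*Proof.* For I, choose $v'$ with $c/\kappa<v'<v$. If $f$ is continuous, let $U$ be the component of $\{f>v'\}$ containing $A$. Otherwise let $U$ be the interior of $A$. In both cases $U$ is open and connected, and $f\ge v'$ on $U$.

Put $\lambda=\kappa\lambda_c/c$. Then $\lambda v'>\lambda_c$, and the stated level is $b(\lambda/n)^{1/r}$. Fix a closed ball $K_0\subset U$, and let $A_n$ be the cluster $\Gamma_n$ that Lemma 3 assigns to $K_0$. For any compact $K$ with $K_0\subset K\subset U$, Lemma 3 shows that the cluster assigned to $K$ is also $A_n$, with high probability. Define $B_n$ in the same way.

If $f$ is continuous, take $K\supset A$. Otherwise take $K$ to contain the given compact subset, to be as dense in $A$ as desired, and to have probability as close to that of $A$ as desired. Then (ii) follows from Lemma 3. Since $\lambda/\lambda_c=\kappa/c$, (iii) follows from Lemma 4.

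To prove (i), choose $c'\in(s,c)$. The sets $A$ and $B$ lie in different components of the compact set $\{f\ge c'\}$. This set therefore splits into disjoint compact sets $K_A\supset A$ and $K_B\supset B$, say at distance $4\delta$ from each other. The set $U$ is connected, meets $A$, and lies in $\{f\ge c'\}$. Thus $U\subset K_A$, and $A_n$ meets $K_A$.

Suppose $A_n$ reached farther than $\delta$ from $K_A$. Follow a chain from $K_A$ until it first does so, and keep the part after its last visit to $K_A$. For large $n$, this part lies in $\{f<c'\}$ and has ends at least $\delta/2$ apart. By (2.7), its Euclidean steps are at most $(\lambda_c/(nc))^{1/r}$. Lemma 5, with $\lambda_c/c$ in place of $\lambda$, excludes this with high probability. Likewise $B_n$ stays within $\delta$ of $K_B$, and (i) follows. The last assertion of I is obtained by taking $\kappa=1$ and $c$ close to $s$.

For II, take $a=b=1$ and fix $0<c<c_1<s$. One component $U$ of the open set $\{f>c_1\}$ contains both $A$ and $B$. Let $K\subset U$ be a compact set containing $A$, $B$, and a ball. Let $\Gamma_n$ be given by Lemma 3 with $\lambda=\lambda_c/c$, and let $\Gamma_n'$ be the corresponding cluster at level $Rh$.

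By Lemma 4 applied with $\lambda R^r$, we can fix $R$ so large that $P_n(K\setminus\Gamma_n')<\epsilon$ with high probability. By Lemma 3, $\Gamma_n'\supset\Gamma_n$ with high probability. Also, by the law of large numbers on a fine grid, with high probability no set of diameter less than $\sqrt h$ has $P_n$-measure $\epsilon$ or more within $K$.

Consider any cluster that has $P_n$-measure at least $\epsilon$ within $K$. Its diameter is at least $\sqrt h$, and there are three cases.

- If its level is at most $h$, it lies in a cluster at level $h$, which must be $\Gamma_n$.
- If its level is in $[h,Rh]$, it contains $\Gamma_n$ by Lemma 3.
- If its level exceeds $Rh$, it meets $\Gamma_n'$, so it contains $\Gamma_n'$ and hence $\Gamma_n$.

Each of $C$ and $C'$ therefore contains $\Gamma_n$ or is contained in it. Being disjoint, both are contained in it. Lemma 4 gives
$$P_n(A\cap C)\le\int_A\psi(\rho_rf/c)\,f\,dx+o_P(1),$$
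and similarly for $B$ and $C'$. Taking $c$ close enough to $s$ proves II.

For III, let $g$ be the even, piecewise linear function that takes the values $1,t,t,0$ at $0,1,2,3$ and vanishes beyond 3. Let $\chi$ be even, equal to 1 on $[0,1]$, linear on $[1,2]$, and zero from 2 onward. Take $f$ proportional to $g(x_1)\chi(x_2)\cdots\chi(x_r)$.

The set $A=[1,2]\times[-1,1]^{r-1}$ and its mirror image $B$ are high-density clusters, and $f=ts$ on both. By II, disjoint clusters cannot both capture fractions exceeding $\psi(\rho_rt)+\epsilon/2$, with high probability. By (P4), this is less than $\psi(t)+\epsilon$ for large $r$. ∎

*Remark.* Part I makes both unspecified constants in Hartigan's theorem explicit: the condition is $s<(a/b)^rv$, and the fraction is given by (iii). Part II quantifies the failure of full consistency, since $\psi<1$. For continuous $f$ and Euclidean $d$, the two parts place the largest share of the sample that can be recovered in $A$, while a positive share of $B$ is kept separate, between
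$$\int_A\psi(f/s)\,f\,dx\quad\text{and}\quad\int_A\psi(\rho_rf/s)\,f\,dx .$$

## 4. INTERPRETING THE FRACTION

For Euclidean distance, the table compares the fraction obtainable from (1.1) with the fraction in Theorem 2.

| Ratio $t=v/s$ | 1.1 | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| $1-1/t$ | .091 | .200 | .333 | .500 | .667 | .800 |
| $\psi(t)$ | .176 | .371 | .583 | .797 | .940 | .993 |

Thus when the saddle is a third as high as the clusters, chaining costs asymptotically no more than 6 percent of their points, in any fixed dimension.

The theorem also bounds the runt statistic proposed by Hartigan (1981) and studied by Hartigan and Mohanty (1992). This is the largest value of $\min\{P_n(C),P_n(C')\}$ over disjoint single-linkage clusters $C$, $C'$. Let $f$ be continuous, $d$ Euclidean, and $s>0$, and let $A^+$, $B^+$ be the components of $\{f>s\}$ containing $A$, $B$.

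As $c_1\downarrow s$, the components of $\{f\ge c_1\}$ containing $A$ and $B$ increase to $A^+$ and $B^+$. Applying Theorem 2, I to them shows that the runt statistic is at least
$$\min\Big\{\int_{A^+}\psi(f/s)\,f\,dx,\ \int_{B^+}\psi(f/s)\,f\,dx\Big\}-o_P(1).$$

The inequality $w\le2\sinh(w/2)$, with $w=-\log(1-y)$, gives $T(y)\le(1-y)^{-1/2}$, and hence $\psi(t)\ge1-t^{-2}$. Each integrand is therefore at least $(f-s)(1+s/f)$. The runt statistic thus asymptotically exceeds the smaller of the two excess masses $\int(f-s)\,dx$ of Müller and Sawitzki (1991). When $f$ is close to $s$ throughout both modes, the bound is nearly twice that mass.

## 5. IMPROVING THE BOUND

By Theorem 2, III, any improvement on $\psi$ must use the dimension. Theorem 1, II shows how little information is needed. If $\theta(\mu)\ge y>0$ is known at one intensity $\mu>\lambda_c$, then
$$\theta(\lambda)\ge\psi\big(\lambda T(y)/\mu\big)\qquad\text{for all }\lambda\ge\mu .$$
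A bound at a single intensity thus extends to all higher intensities, and it carries over to single linkage through (2.8).

The results have three limitations. They are asymptotic in $n$ for fixed $r$ and give no rate of convergence. The level in Theorem 2, I depends on the unknown saddle height, so the theorem describes what the hierarchy contains rather than where to cut it. Finally, optimality has been proved for Euclidean distance only, and no claim is made that the factor $\kappa$ is best for other distances.

## REFERENCES

AIZENMAN, M., and BARSKY, D.J. (1987), "Sharpness of the Phase Transition in Percolation Models," *Communications in Mathematical Physics*, 108, 489–526.

CHAUDHURI, K., and DASGUPTA, S. (2010), "Rates of Convergence for the Cluster Tree," *Advances in Neural Information Processing Systems*, 23.

CHAUDHURI, K., DASGUPTA, S., KPOTUFE, S., and VON LUXBURG, U. (2014), "Consistent Procedures for Cluster Tree Estimation and Pruning," arXiv:1406.1546.

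CHAYES, J.T., and CHAYES, L. (1987), "The Mean Field Bound for the Order Parameter of Bernoulli Percolation," in *Percolation Theory and Ergodic Theory of Infinite Particle Systems*, New York: Springer.

DEWAN, V., and MUIRHEAD, S. (2023), "Upper Bounds on the One-Arm Exponent for Dependent Percolation Models," *Probability Theory and Related Fields*, 185, 41–88.

DUMINIL-COPIN, H., and TASSION, V. (2016), "A New Proof of the Sharpness of the Phase Transition for Bernoulli Percolation and the Ising Model," *Communications in Mathematical Physics*, 343, 725–745.

ELDRIDGE, J., BELKIN, M., and WANG, Y. (2015), "Beyond Hartigan Consistency: Merge Distortion Metric for Hierarchical Clustering," arXiv:1506.06422.

GRIMMETT, G.R., and MARSTRAND, J.M. (1990), "The Supercritical Phase of Percolation Is Well Behaved," *Proceedings of the Royal Society of London*, A, 430, 439–457.

HARTIGAN, J.A. (1981), "Consistency of Single Linkage for High-Density Clusters," *Journal of the American Statistical Association*, 76, 388–394.

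HARTIGAN, J.A., and MOHANTY, S. (1992), "The RUNT Test for Multimodality," *Journal of Classification*, 9, 63–70.

HIGGS, F. (2025), "Exponential Decay for the Random Connection Model Using Asymptotic Transitivity," preprint.

KÜPPER, N., and PENROSE, M.D. (2024, revised 2026), "Largest Component and Sharpness in Continuum Percolation," arXiv:2407.10715.

LAST, G., and PENROSE, M.D. (2017), *Lectures on the Poisson Process*, Cambridge: Cambridge University Press.

MEESTER, R., and ROY, R. (1996), *Continuum Percolation*, Cambridge: Cambridge University Press.

MÜLLER, D.W., and SAWITZKI, G. (1991), "Excess Mass Estimates and Tests for Multimodality," *Journal of the American Statistical Association*, 86, 738–746.

PENROSE, M.D. (1995), "Single Linkage Clustering and Continuum Percolation," *Journal of Multivariate Analysis*, 53, 94–109.

——— (1996), "Continuum Percolation and Euclidean Minimal Spanning Trees in High Dimensions," *Annals of Applied Probability*, 6, 528–544.

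——— (2003), *Random Geometric Graphs*, Oxford: Oxford University Press.

PENROSE, M.D., and PISZTORA, A. (1996), "Large Deviations for Discrete and Continuous Percolation," *Advances in Applied Probability*, 28, 29–52.

VANNEUVILLE, H. (2023), "Exponential Decay of the Volume for Bernoulli Percolation: A Proof via Stochastic Comparison," arXiv:2304.12110.

WU, L. (2000), "A New Modified Logarithmic Sobolev Inequality for Poisson Point Processes and Several Applications," *Probability Theory and Related Fields*, 118, 427–438.

ZIESCHE, S. (2018), "Sharpness of the Phase Transition and Lower Bounds for the Critical Intensity in Continuum Percolation on $R^d$," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54, 866–878.
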